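# No Regret Is Enough: Point Identification in Pricing Games and Auctions Played by AI

Claude

*Autonomous unpublished manuscript*

**Abstract**

Structural methods that replace equilibrium with no regret deliver bounds on primitives. We show that, in pricing games and first-price auctions with independent private types, the same behavioral assumption can deliver a point. We construct a statistic, the timing index, from the time series of actions and demand. No regret forces the index to be nonnegative. When it is zero, every no-regret explanation of the data has the agent best responding to historical demand. Hedge, EXP3, the perturbed leader, and regret matching produce a zero index against arbitrary rivals, even if play cycles forever. Every no-regret algorithm does so in a market that settles. Costs and values are then identified nonparametrically, up to pooling of types on the same action, without equilibrium or knowledge of the algorithm. For pricing, we construct confidence regions that are valid for all algorithms with a given regret guarantee. They shrink polynomially in stationary markets, and at the optimal worst-case rate $1/\log N$ when the algorithm tracks the leader.

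**Keywords:** Regret Minimization; Empirical Games; Nonparametric Identification; Algorithmic Pricing; First-Price Auctions.

**JEL Classification:** C14; C57; D44; D83; L13.

## 1 Introduction

Many online prices and bids are chosen by learning algorithms. A researcher who wants to measure markups or redesign an auction must infer costs and values from these choices. The classical tools invert an equilibrium first-order condition (Rosse, 1970; Guerre, Perrigne, and Vuong, 2000). Learning algorithms, however, need not reach equilibrium, even on average (Daskalakis et al., 2010), and their code is rarely disclosed.

Lomys and Magnolfi (2024), henceforth LM, assume only asymptotic no regret (ANR). They show that time-average play approaches the set of Bayes coarse correlated equilibrium (BCCE) predictions, and they use this set to bound the distribution of private costs. The researcher thus seems to face a choice between a point that requires a model of behavior and bounds that do not.

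In this paper, we show that for the standard algorithms there is no such choice to make. The researcher can assume ANR and nothing else about behavior. The order in which the data arrive then certifies, after the fact, that a first-order inversion is valid.

The idea is easiest to see in pricing. Let $s_n(p)$ be demand at price $p$ in period $n$, and $S_n(p)$ its running total. Let $V_n(c)=\max_p(p-c)S_n(p)$ be the best cumulative profit at cost $c$. Whatever the current cost $c_n$, current profit $u_n$ satisfies
$$
\frac{u_n}{V_n(c_n)}\le \frac{s_n(p_n)}{S_n(p_n)} .
$$
The right side involves no costs. With positive demand, equality holds exactly when $p_n$ is the *leader*, the best fixed price so far. No regret at every horizon means that realized profit keeps pace with $V_n$. The left side therefore sums to at least the growth of $\log V_n$, which is about $\log N$. If the observable right side also sums to about $\log N$, then nearly all these inequalities are nearly tight, under *every* cost process that explains the data. Each price then reveals its cost.

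We call the normalized excess of the right side the *timing index*, and we prove four results.

1. Under ANR, the index bounds the average loss of observed actions relative to the leader (Theorem 1).
2. The index is zero for the standard algorithms in every market, and for every ANR algorithm in markets that settle (Theorem 2).
3. A zero index identifies the type distribution whenever distinct types have distinct leaders (Theorem 3). With smooth demand and continuous prices, an index $X$ leaves an identified set of diameter $O(\sqrt X)$, and this order is attained.
4. Confidence regions valid at all sample sizes simultaneously shrink at rate $1/\log N$ when the algorithm tracks the leader. No valid procedure does better in the worst case. The same regions shrink polynomially in stationary markets (Theorem 4).

The time order is essential. In one of LM's finite games, our identified set is a point while the BCCE restrictions at all large horizons leave an interval (Proposition 2). We maintain that demand is known and that the agent's type is independent of current market conditions, as LM do in their main empirical specification.

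**Related Literature.** Econometrics under no regret begins with Nekipelov, Syrgkanis, and Tardos (2015). They bound one constant value and select the point with least regret; see also Nisan and Noti (2017) and the survey by Hartline (2026). LM allow latent random types. Their Appendix D.2 proposes intersecting BCCE estimators across horizons and leaves the associated inference open. Hartline, Wang, and Zhang (2025) show how unknown costs complicate audits of pricing algorithms.

Recent work recovers payoffs from learners by assuming logit responses (An and Du, 2026), using the learner's action probabilities (Petriconi, Menet, and Vernade, 2026), or paying the agents (Yorulmaz and Başar, 2026). We use passive observations of realized actions. To our knowledge, point identification of a latent type distribution from ANR alone, without convergence of play, is new.

Several ingredients are known. Hartline, Syrgkanis, and Tardos (2015) use independence of types to analyze no-regret play. Standard algorithms approximately follow the leader (Viossat and Zapechelnyuk, 2013; Braverman et al., 2018), and regularized leaders cannot beat the best fixed action by much (Gofer and Mansour, 2016; Guzmán, Mehta, and Mortazavi, 2021). Proposition 1 adapts these facts to our setting. Monderer, Samet, and Sela (1997) give conditions under which fictitious play earns the payoff it expects. Our argument runs in the opposite direction, from payoffs to behavior, with types unobserved.

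**Road Map.** Section 2 sets out the model. Section 3 studies the timing index. Section 4 treats identification and inference, and Section 5 concludes. Appendix A contains the proofs. Appendix B covers games with additive private shocks.

## 2 Empirical Model

### 2.1 Strategic Interaction

We study one agent at a time. In period $n$, the agent learns a type $t_n$ in a compact set $T\subseteq[0,1]^d$, endowed with the sup norm, and chooses an action $a_n\in A$. A market state $y_n$ collects rivals' actions and observed demand shifters. It may depend arbitrarily on the past. The payoff is a margin times a quantity:
$$
u_n=m(t_n,a_n)\,s_n(a_n),\qquad s_n(a):=s(a,y_n).
$$
In pricing, $m(c,p)=p-c$ and $s$ is demand. In a first-price auction, $m(t,b)=t-b$ and $s(b,y)=\mathbb 1\{b>y\}$, where $y$ is the highest rival bid. A general $m$ accommodates risk aversion.

We normalize $|m|\le1$ and $0\le s\le1$, with $m(\cdot,a)$ 1-Lipschitz. Every type has an action with nonnegative margin. For each $\eta=2^{-j}$, there is a finite set $A_\eta\subseteq A$ such that every $a\in A$ has some $a'\in A_\eta$ with
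$$
|m(\cdot,a')-m(\cdot,a)|\le\eta,\qquad s(a',\cdot)\ge s(a,\cdot)-\eta .
$$
This holds for finite action sets, for Lipschitz demand, and for auctions (round bids up). All functions and selections are measurable.

We write $F[\varphi]=\int\varphi\,dF$. Let $\mathcal L$ be the set of 1-Lipschitz functions $T\to[0,1]$. The Wasserstein distance is $d_W(F,F')=\sup_{\varphi\in\mathcal L}(F[\varphi]-F'[\varphi])$.

### 2.2 Asymptotic No Regret

A *cell* is the intersection of $T$ with a half-open dyadic cube. The regret on cell $B$ against action $a$ is
$$
R_N(B,a):=\frac1N\sum_{n\le N}\mathbb 1_B(t_n)\big[m(t_n,a)s_n(a)-u_n\big].
$$

**Definition 1 (Asymptotic No Regret).** *Play has ANR if $\limsup_N R_N(B,a)\le0$ for all cells $B$ and all $a\in A_*:=\bigcup_\eta A_\eta$.*

For finite $T$ and $A$, with $A_\eta=A$, this is LM's condition. Define historical demand, the leader's payoff, and the *gap* of the observed action for type $t$:
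$$
\bar s_n:=\frac1n\sum_{k\le n}s_k,\qquad v_n(t):=\sup_a m(t,a)\bar s_n(a),\qquad g_n(t):=v_n(t)-m(t,a_n)\bar s_n(a_n).
$$

### 2.3 Data-Generating Process

**Assumption 1.**

1. *The researcher knows $m$ and $s$ and observes $(a_n,y_n)_{n\le N}$.*
2. *The type $t_n$ has unknown distribution $F_0$ and is independent of $y_n$ and the past, taken jointly.*
3. *Play has ANR almost surely.*
4. *Almost surely, $\liminf_n v_n(t)>0$ for $F_0$-almost every $t$.*

The agent may know $y_n$ before acting and may coordinate with rivals. Part 4 says that almost every type can earn a profit. The functions $\bar s_n$, $v_n$, and $g_n$ are observable.

**Definition 2 (Identified Set).** *A distribution $F$ and a sequence $(t_n)$ in $T$* rationalize *the observed path if, with payoffs computed from these types:*

1. *for every cell $B$ and $a\in A_*$, the time averages of $\mathbb 1_B(t_n)-F(B)$ and of $(\mathbb 1_B(t_n)-F(B))s_n(a)$ tend to zero;*
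2. *play has ANR;*
3. *$\liminf_n v_n>0$ holds $F$-almost everywhere.*

*The identified set $\mathcal F^*$ consists of all such $F$.*

By the martingale strong law, $F_0\in\mathcal F^*$ almost surely under Assumption 1. Hence, if $\mathcal F^*$ is almost surely a singleton, no process satisfying Assumption 1 with another type distribution generates the same law of observables.

## 3 Timing under Asymptotic No Regret

### 3.1 The Timing Index

We average in logarithmic time:
$$
\langle x_n\rangle_N:=\sum_{\sqrt N<n\le N}\frac{x_n}{n}\ \Big/\sum_{\sqrt N<n\le N}\frac1n .
$$

**Definition 3 (Timing Index).** *The timing index of the observed path is*
$$
X:=\sup_{\kappa>0}\ \limsup_{N}\ \langle z_n^\kappa\rangle_N-1,\qquad\text{where}\quad z_n^\kappa:=\frac{s_n(a_n)}{\max\{\bar s_n(a_n),\kappa\}} .
$$

The index compares what the chosen action sells today with what it would have sold on an average day so far. The truncation is needed only when historical demand can approach zero, as it does for low bids.

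**Theorem 1 (No Regret and Timing).** *Every rationalization $(F,(t_n))$ satisfies:*

1. $\limsup_N\langle s_n(a_n)g_n(t_n)\rangle_N\le X$;
2. $\limsup_{\kappa\to0}\limsup_N\big|\langle z_n^\kappa\varphi(t_n)\rangle_N-F[\varphi]\big|\le X$ *for all $\varphi\in\mathcal L$.*

A negative index therefore rejects the model without any information on costs. If $X=0$ and demand is bounded away from zero, every rationalization has vanishing average gap. In this sense, following the leader is a consequence of ANR and the data.

### 3.2 The Timing Index of ANR Algorithms

**Definition 4 (Tracking).** *The agent* tracks the leader *if, at the true types,*
$$
\tau_N:=\frac1N\sum_{n\le N}g_n(t_n)+\Big[\frac1N\sum_{n\le N}u_n-F_0[v_N]\Big]^+\longrightarrow0 .
$$

Let $r_k(a)$ be a learner's payoff from action $a$ in its $k$th round, and let $Z_k=\sum_{j\le k}r_j$. A *regularized leader* plays the mixed action $x_k=\mathbb E_\xi[x_k^\xi]$, where
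$$
x_k^\xi\in\arg\max_x\{x\cdot Z_{k-1}-\beta_k\Omega_\xi(x)\}.
$$
Here $\beta_k\ge0$ is nondecreasing and $o(k)$. The possibly random penalty satisfies $0\le\Omega_\xi\le H_\xi$, with $H:=\mathbb E H_\xi<\infty$. Entropy gives Hedge, other penalties give dual averaging over mixed actions, and random linear penalties give the perturbed leader.

A *bandit version*, such as EXP3, explores with vanishing probability and uses conditionally unbiased estimates $\hat r_k$ with $\sum_k\mathbb E\|\hat r_k\|^2/k^2<\infty$. *Regret matching* (Hart and Mas-Colell, 2000) plays only actions with positive regret. We let it play a leader when there is no such action. All these algorithms use fresh private randomness.

**Proposition 1 (Standard Algorithms Track the Leader).** *Under Assumption 1, the agent almost surely tracks the leader in each of the following cases.*

1. *$T$ and $A$ are finite, and each type runs, on its own periods, a regularized leader, a bandit version of one, or regret matching.*
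2. *$T$ and $A$ are general, and every type $t$ applies a common regularized leader to $r_n=m(t,\cdot)s_n$.*

*In case 2, $\tau_N$ vanishes at a polynomial rate if $\beta_n/n$ does.*

We say that the market *settles* if $\mathbb E[s_n(a_n)\mid\text{past},a_n]-\bar s_{n-1}(a_n)\to0$ almost surely. In our examples, this holds when states are i.i.d. and each is independent of the past and the current action.

**Theorem 2 (Zero Timing).** *Under Assumption 1, $X=0$ almost surely if either*

1. *the agent tracks the leader, whatever its rivals do; or*
2. *the market settles, whatever the agent's algorithm.*

Some ANR algorithms beat the best fixed action by a linear amount in changing markets; Guzmán et al. (2021) give a gradient-based example. Theorem 1 still applies to them, but their index may be positive.

### 3.3 Illustration: Linear Demand

Let $s(p,y)=y-p$, with $y\in[0.9,1]$, $p\in[0.4,0.6]$, and $c\in[0,0.1]$. Profit equals
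$$
\tfrac14\big[(y-c)^2-(2p-c-y)^2\big].\tag{1}
$$
Let $e=0.05$ and $\theta\in[0,1]$. Suppose that $y_n=0.95+(-1)^ne$ and $p_n=(1+(-1)^n\theta e)/2$. Then $X=2\theta e^2/(0.81-\theta^2e^2)$.

By (1), a constant cost $c$ rationalizes the data if and only if $(c-0.05)^2\le e^2\theta(2-\theta)$. Every constant cost within $0.6\sqrt X$ of $0.05$ therefore does so. A seller who times the market can conceal its cost.

The example also shows why independence is needed. At $\theta=0$ the index is zero, yet the dependent costs $c_n=1-y_n$ would make every price an exact best response to current demand.

## 4 Econometrics

### 4.1 Identification

Let $\hat t_n$ minimize $g_n$ over $T$, and let $C_n(\delta):=\{t\in T:g_n(t)\le\delta\}$. The data *separate types* if
$$
\lim_{\delta\to0}\limsup_N\langle\operatorname{diam}C_n(\delta)\rangle_N=0,
$$
where the empty set has diameter zero. Like $X=0$, this is a property of observables.

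**Theorem 3 (Point Identification under ANR).** *Suppose that $X=0$ and the data separate types. Then $\mathcal F^*$ has at most one element, and this element satisfies*
$$
F[\varphi]=\lim_{\kappa\to0}\limsup_N\langle z_n^\kappa\varphi(\hat t_n)\rangle_N\qquad\text{for all }\varphi\in\mathcal L .
$$

**Pricing.** Smooth demand delivers separation up to the mesh of the price grid.

**Assumption 2.** *Costs lie in $T\subseteq[0,1]$ and $m(c,p)=p-c$. The set $A$ is a closed subset of $P=[\underline p,\bar p]\subseteq[0,1]$, and every point of $P$ is within $h\ge0$ of $A$. For some $\kappa_0\in(0,1]$ and all $c$ and $y$:*

1. *$s(\cdot,y)$ is $C^2$ on $P$, with $s\ge\kappa_0$, $-1/\kappa_0\le s'\le-\kappa_0$, and $|s''|\le1/\kappa_0$;*
2. *some price in $A$ has margin at least $\kappa_0$;*
3. *marginal profit $s+(p-c)s'$ is nonnegative at $\underline p$ and nonpositive at $\bar p$.*

Profit need not be concave. Apply the Lerner formula to historical demand:
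$$
\hat c_n:=p_n+\frac{\bar s_n(p_n)}{\bar s_n'(p_n)} .
$$

**Corollary 1 (Markups without Equilibrium).** *Under Assumption 2, there is a constant $C$, depending only on $\kappa_0$, such that every rationalization satisfies*
$$
\limsup_N\langle(c_n-\hat c_n)^2\rangle_N\le C(X+h^2).
$$
*The $d_W$-diameter of a nonempty $\mathcal F^*$ is at most $C(\sqrt X+h)$. In either case of Theorem 2, $\mathcal F^*=\{F_0\}$ almost surely if $h=0$, or if $T$ is finite and its points are more than $Ch$ apart.*

Thus ANR recovers the realized costs as well as their distribution. Section 3.3 shows that the order $\sqrt X$ cannot be improved.

**Auctions.** Winning probabilities are not smooth, so we use a different condition. Bids *do not bunch* if
$$
\lim_{\eta\to0}\ \limsup_n\ \sup_x\ \frac1{\eta n}\,\#\big\{k\in(n,(1+\eta)n]:|\bar s_k(b_k)-x|\le\sqrt\eta\big\}=0 .
$$

**Corollary 2 (Values without Equilibrium).** *Let $T$ be an interval and $m(t,b)=t-b$. If $X=0$ and bids do not bunch, then $\mathcal F^*$ has at most one element.*

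The corollary does not require bids to converge. As a special case, consider data from the symmetric equilibrium with $I\ge2$ bidders and a positive value density on $[0,1]$. The market settles, and $\bar s_k(b_k)$ approaches the i.i.d. atomless variable $F_0(t_k)^{I-1}$. On such data, ANR identifies the same distribution as the equilibrium assumption of Guerre et al. (2000).

### 4.2 Confidence Regions and Coverage

For a candidate distribution $F$ and candidate types $(t_k)$, define the *shortfall*
$$
\varepsilon_n:=\sup_{\varphi\in\mathcal L}\Big\{F[\varphi v_n]-\frac1n\sum_{k\le n}\varphi(t_k)\,m(t_k,a_k)s_k(a_k)\Big\}.
$$
Fix $\alpha\in(0,1/2)$, $\gamma\in(0,1/6]$, and $\bar R\ge1$. The researcher maintains that, with probability at least $1-\alpha/2$,
$$
R_n(B,p)\le\bar R\,n^{-2\gamma}\quad\text{for all }n,\text{ all cells }B,\text{ and all }p\in A_*.\tag{2}
$$
Given a constant $K$, the confidence region is
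$$
\widehat{\mathcal F}_N:=\{F:\text{some }c_1,\dots,c_N\in T\text{ give }\varepsilon_n\le Kn^{-\gamma}\text{ for all }n\le N\}.
$$
One cost sequence must account for all horizons. Let $E$ be the event that $F_0$ and the true costs satisfy these inequalities for every $n$.

**Theorem 4 (Coverage and Optimal Rate).** *Suppose that Assumptions 1 and 2 hold with $h=0$, together with guarantee (2). For a constant $K$ depending only on $(\bar R,\gamma,\alpha,\kappa_0)$:*

1. *$\mathbb P(E)\ge1-\alpha$. On $E$, $F_0\in\widehat{\mathcal F}_N$ for all $N$.*
2. *On $E$, if $\tau_n\le K'n^{-\gamma'}$ for all $n$, where $\gamma'>0$, then for all $N\ge2$*
$$
\sup_{F\in\widehat{\mathcal F}_N}d_W(F,F_0)\le C/\log N,
$$
*where $C$ depends only on $(K,K',\gamma,\gamma',\kappa_0)$.*
3. *If states are i.i.d., each independent of the past and the current price, then this supremum is $O(N^{-\gamma/2})$ almost surely on $E$, whatever the algorithm.*
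4. *Take the demand of Section 3.3 and any region based on $N$ observations that has coverage $1-\alpha$ under all processes satisfying Assumption 1 and (2). Under one such process, for which $\tau_n\le n^{-1/2}$ for all $n$, the region has diameter at least $1/(20+10\log N)$ with probability at least $1-2\alpha$.*

The logarithm has an economic source. Along a slow upward trend in demand, a learner who lags the trend looks exactly like a better-informed seller with a lower cost. Concealing a cost difference $\delta$ in this way requires demand to drift by about $\delta\log N$, and demand is bounded.

### 4.3 Illustration: A Two-Seller Pricing Game

Measure money in thirds. A seller has cost $c\in\{0,1\}$, with $\psi_0=\mathbb P(c=1)\in(0,1)$. It chooses $p\in\{2,3\}$ by running a no-regret Hedge for each cost. Demand is $s(2,y)=1$ and $s(3,y)=y$, where $y\in\{1/4,1\}$ records the rival's price. The rival has a constant payoff, and hence no regret. It sets $y=1$ until the running mean $\bar y_n$ reaches $0.8$, then $y=1/4$ until $\bar y_n$ falls to $0.4$, and repeats.

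A BCCE at $\psi$ is here a distribution of $(p,c,y)$ with $\mathbb P(c=1)=\psi$ under which neither cost type gains from switching to a fixed price.

**Proposition 2 (Time Order Matters).** *Almost surely, $\mathcal F^*=\{\psi_0\}$. However, there is an open interval around $\psi_0$ such that, for all large $N$ and all $\psi$ in the interval, the empirical distribution of $(p_n,y_n)_{n\le N}$ is the marginal of a BCCE at $\psi$ in which $c$ and $y$ are independent.*

Thus neither intersecting BCCE sets over large horizons nor adding independence to them reproduces our conclusion. Both allow a different assignment of costs to periods at each horizon.

## 5 Conclusion

An agent that has no regret and does not time the market must be best responding to history. Whether it times the market is observable, and the standard algorithms do not. On their data, no regret supports the same kind of inversion as equilibrium, although certifying it can take a long time in a drifting market. The argument uses independent types and a payoff in which the type enters as a factor or an additive term. It does not cover correlated types, multiproduct pricing, or position auctions.

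# Appendix

## A Proofs for Sections 3 and 4

Constants $C$ may change from line to line. For a sequence $x_n$ with running mean $\bar x_n$,
$$
\sum_{M<n\le N}\frac{x_n}n=\bar x_N-\bar x_M+\sum_{M<n\le N}\frac{\bar x_{n-1}}n .\tag{3}
$$
For bounded sequences, limiting bounds on $\bar x_N$ therefore carry over to $\langle x_n\rangle_N$. In particular, every rationalization has $\langle\varphi(t_n)\rangle_N\to F[\varphi]$ for continuous $\varphi$.

The functions $v_n$ are 1-Lipschitz, with values in $[0,1]$. Put $V_n=nv_n$. The supremum defining $V_n$ can be restricted to nonnegative margins, so $0\le V_{n+1}-V_n\le1$.

### A.1 Two Lemmas

**Lemma 1.** *Partition $T$ into its $J$ nonempty cells of side $\eta$. Suppose that, for each such cell $B$ and each $a\in A_\eta$,*
$$
R_n(B,a)\le\rho,\qquad\Big|\frac1n\sum_{k\le n}(\mathbb 1_B(t_k)-F(B))s_k(a)\Big|\le\rho .
$$
*Then $\varepsilon_n\le6\eta+2J\rho$. Consequently, $\varepsilon_n\to0$ for every rationalization.*

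*Proof.* Pick $t_B\in B$. By the defining property of $A_\eta$, some $a_B\in A_\eta$ has $m(t_B,a_B)\bar s_n(a_B)\ge v_n(t_B)-2\eta$. Let $f_B$ be the frequency of $B$ up to date $n$. The two hypotheses give
$$
\frac1n\sum_{k\le n}\mathbb 1_B(t_k)u_k\ge\frac{m(t_B,a_B)}n\sum_{k\le n}\mathbb 1_B(t_k)s_k(a_B)-\eta f_B-\rho\ge F(B)\big(v_n(t_B)-2\eta\big)-\eta f_B-2\rho .
$$
Multiply by $\varphi(t_B)$, for $\varphi\in\mathcal L$, and sum over cells. Replacing $\varphi(t_B)$ by $\varphi(t_k)$ on the left costs at most $\eta$. Replacing $\sum_BF(B)\varphi(t_B)v_n(t_B)$ by $F[\varphi v_n]$ costs at most $2\eta$. For the last claim, let $n\to\infty$ and then $\eta\to0$. ■

Define the linear functional
$$
D_n(f):=\sum_{k\le n}f(t_k)u_k-F[fV_n].
$$
If $0\le f\le b$ and $f$ is $b$-Lipschitz, the definition of $\varepsilon_n$, applied to $f/b$ and $1-f/b$, gives
$$
-bn\varepsilon_n\le D_n(f)\le b\big(D_n(1)+n\varepsilon_n\big).\tag{4}
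$$

**Lemma 2.** *Let $\varphi:T\to[0,1]$ be Lipschitz, and let $L:=\log(N/M)\ge1$. Suppose that, for $M\le n\le N$, we have $v_n\ge\kappa>0$ on $\{\varphi>0\}$ and $\varepsilon_n\le\varepsilon$, where $1/M\le\varepsilon\le1$. Put $\eta=\sqrt\varepsilon$. Define $M=n_0<\dots<n_J=N$ by $n_{j+1}=\min\{N,\lceil(1+\eta)n_j\rceil\}$, and set*
$$
w_n:=\frac{\varphi}{n\max\{v_n,\kappa\}},\qquad\sigma_n:=D_n(w_n),\qquad\Delta_j:=D_{n_j}(w_{n_j}-w_{n_{j+1}}).
$$
*Then $L/(2\eta)\le J\le3L/\eta$, and*
$$
\sum_{M<n\le N}w_n(t_n)u_n=L\,F[\varphi]+F\Big[\varphi\log\frac{v_N}{v_M}\Big]+\sigma_N-\sigma_M+\sum_{j<J}\Delta_j+O(L\eta).\tag{5}
$$
*Moreover, $|\sigma_n|\le C$ and $\sigma_n,\Delta_j\ge-C\varepsilon$. If also $D_n(1)\le n\varepsilon$ for $M\le n\le N$, then $\sigma_n,\Delta_j\le C\varepsilon$. All constants depend only on $\kappa$ and the Lipschitz constant of $\varphi$.*

*Proof.* Since $\eta M\ge1$, we have $n_{j+1}\le(1+2\eta)n_j$. Every block but the last has $n_{j+1}\ge(1+\eta)n_j$. These facts give the bounds on $J$.

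On $\{\varphi>0\}$ we have $w_n=\varphi/V_n$, which is nonincreasing in $n$. Block $j$ has at most $2\eta n_j$ dates, and $w_n$ varies on it by at most $2\eta/(\kappa^2n_j)$. Replacing $w_n$ by $w_{n_{j+1}}$ throughout the block therefore costs $O(\eta^2)$. By the definition of $D_n$,
$$
\sum_{n_j<n\le n_{j+1}}w_{n_{j+1}}(t_n)u_n=F\Big[\varphi\Big(1-\frac{V_{n_j}}{V_{n_{j+1}}}\Big)\Big]+\sigma_{n_{j+1}}-\sigma_{n_j}+\Delta_j .
$$
Where $\varphi>0$, the ratio $x=V_{n_{j+1}}/V_{n_j}$ lies in $[1,1+2\eta/\kappa]$, so $1-1/x=\log x+O(\eta^2)$. Summing over blocks gives (5).

The functions $nw_n$ and $n_j(w_{n_j}-w_{n_{j+1}})$ are nonnegative, bounded by $C$, and $C$-Lipschitz. Boundedness gives $|\sigma_n|\le C$, and (4) gives the remaining claims. ■

### A.2 Proof of Theorem 1

Fix $\kappa\le1/4$. The function $v_\infty:=\liminf_nv_n$ is 1-Lipschitz. Define
$$
\chi_\kappa:=\min\{1,(v_\infty/\kappa-3)^+\}.
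$$
By compactness and the common Lipschitz bound, $v_n\ge v_\infty-\kappa$ on $T$ for all large $n$. Hence $v_n\ge2\kappa$ on $\{\chi_\kappa>0\}$ for all large $n$. By part 3 of Definition 2, $F[\chi_\kappa]\to1$ as $\kappa\to0$.

Whenever $v_n(t_n)\ge2\kappa$,
$$
z_n^\kappa-\frac{u_n}{v_n(t_n)}\ge s_n(a_n)g_n(t_n).\tag{6}
$$
Indeed, suppress arguments. If $\bar s_n\ge\kappa$, the left side equals $s_ng_n/(\bar s_nv_n)$, and $\bar s_nv_n\le1$. Otherwise it is at least $s_n/(2\kappa)\ge2s_n$, and $g_n\le2$.

Apply Lemma 2 to $\varphi\chi_\kappa$, with $M=\lfloor\sqrt N\rfloor$. By Lemma 1, we may take $\varepsilon\to0$ as $N\to\infty$. In (5), the logarithmic term and the terms $\sigma_N,\sigma_M$ are bounded, and $\sum_j\Delta_j\ge-CL\eta$. Dividing by $L$ and using (6),
$$
\liminf_N\big\langle\varphi(t_n)\chi_\kappa(t_n)\big(z_n^\kappa-s_n(a_n)g_n(t_n)\big)\big\rangle_N\ge F[\varphi\chi_\kappa].\tag{7}
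$$

*Part 1.* Take $\varphi=1$ in (7). Since $g_n\le2$ and $\langle\chi_\kappa(t_n)\rangle_N\to F[\chi_\kappa]$,
$$
\limsup_N\langle s_n(a_n)g_n(t_n)\rangle_N\le X+3(1-F[\chi_\kappa]).
$$
Let $\kappa\to0$. In particular, $X\ge0$.

*Part 2.* Inequality (7) gives $\liminf_N\langle z_n^\kappa\varphi(t_n)\rangle_N\ge F[\varphi]-(1-F[\chi_\kappa])$. Apply this to $1-\varphi$ and use $\limsup_N\langle z_n^\kappa\rangle_N\le1+X$. We obtain
$$
\limsup_N\langle z_n^\kappa\varphi(t_n)\rangle_N\le F[\varphi]+X+(1-F[\chi_\kappa]).
$$
Let $\kappa\to0$ in both bounds. ■

### A.3 Proof of Proposition 1

Fix $\xi$, and let $\Phi_k(Z)=\sup_x\{x\cdot Z-\beta_k\Omega_\xi(x)\}$. Then $\sup Z-\beta_kH_\xi\le\Phi_k(Z)\le\sup Z$. By optimality of $x_k^\xi$, we have $x_k^\xi\cdot Z_{k-1}\ge\Phi_k(Z_{k-1})$ and
$$
x_k^\xi\cdot r_k\le\Phi_k(Z_k)-\Phi_k(Z_{k-1})\le\Phi_{k+1}(Z_k)-\Phi_k(Z_{k-1})+(\beta_{k+1}-\beta_k)H_\xi .
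$$
Summing and averaging over $\xi$ gives, for every payoff sequence,
$$
x_k\cdot Z_{k-1}\ge\sup Z_{k-1}-\beta_kH,\qquad\sum_{j\le k}x_j\cdot r_j\le\sup Z_k+\beta_{k+1}H.\tag{8}
$$

*Case 1.* Consider a type $t$ with $F_0(t)>0$, and index its own rounds by $k$. For a regularized leader, (8) and the martingale strong law give, almost surely,
$$
\frac1k\sum_{j\le k}\frac{\max Z_j-Z_j(a_j)}j\to0,\qquad\sum_{j\le k}r_j(a_j)\le\max Z_k+o(k).\tag{9}
$$
For a bandit version, apply (8) to the estimates. The martingales $\sum_j(\hat r_j-r_j)$ and $\sum_jx_j\cdot(\hat r_j-r_j)$ are $o(k)$ by the second-moment condition, and exploration adds $o(k)$. Hence (9) holds again.

For regret matching, put $Q_k=\max Z_k-\sum_{j\le k}r_j(a_j)$. The chosen action trails the leader by at most $Q_{k-1}^+$, which is $o(k)$ by ANR. If $Q_{k-1}>0$, then $Q_k\ge-2$. Otherwise a leader is played, and $Q_k\ge Q_{k-1}$. Thus $Q_k\ge-2$ always, and (9) follows.

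Let $n$ be the date of round $k$. Part 1 of Definition 2 gives $k/n\to F_0(t)$ and $Z_k/k-m(t,\cdot)\bar s_n\to0$. Summing (9) over types yields $\tau_N\to0$.

*Case 2.* Condition on the past and on $y_n$, and integrate (8) against $F_0$. The conditional mean of $g_n(t_n)$ is at most $(\beta_nH+2)/n$. The conditional means of $u_1,\dots,u_N$ sum to at most $NF_0[v_N]+\beta_{N+1}H$. By Azuma's inequality and the Borel–Cantelli lemma, the realized averages differ from the conditional ones by $O(N^{-1/3})$ almost surely. Both claims follow. ■

### A.4 Proof of Theorem 2

Theorem 1 gives $X\ge0$. It remains to show that $\limsup_N\langle z_n^\kappa\rangle_N\le1$ for each $\kappa>0$.

*Part 1.* Suppress arguments. We have
$$
z_n^\kappa v_n=z_n^\kappa g_n+z_n^\kappa m\bar s_n\le g_n/\kappa+u_n^+.
$$
If $u_n<0$, then $g_n\ge v_n$. Hence $u_n^+\le u_n+g_n/v_n$ whenever $v_n>0$.

Fix $\kappa'\le1/4$ and put $\chi=\chi_{\kappa'}$. For large $n$ with $\chi(t_n)>0$, the last two bounds give $z_n^\kappa\le u_n/v_n+Cg_n$, where $C$ depends on $\kappa$ and $\kappa'$. Since $D_n(1)\le n\tau_n$, the two-sided bounds in Lemma 2 give $\langle\chi u_n/v_n\rangle_N\to F_0[\chi]$. Also, $\langle g_n\rangle_N\to0$ by (3). Therefore
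$$
\limsup_N\langle z_n^\kappa\rangle_N\le F_0[\chi]+(1-F_0[\chi])/\kappa .
$$
Let $\kappa'\to0$.

*Part 2.* Replacing $\bar s_n$ by $\bar s_{n-1}$ changes $z_n^\kappa$ by at most $1/(n\kappa^2)$. The resulting variable is bounded, and its mean given the past and $a_n$ is at most $1+o(1)$. The martingale strong law and (3) complete the proof. ■

### A.5 Proof of Theorem 3 and Its Corollaries

*Theorem 3.* Take any rationalization. If $g_n(t_n)\le\delta$, then both $t_n$ and $\hat t_n$ lie in $C_n(\delta)$. Hence
$$
|t_n-\hat t_n|\le\operatorname{diam}C_n(\delta)+g_n(t_n)/\delta .
$$
Part 1 of Theorem 1 and separation give $\langle s_n(a_n)|t_n-\hat t_n|\rangle_N\to0$. Since $z_n^\kappa\le s_n(a_n)/\kappa$, we may replace $t_n$ by $\hat t_n$ in part 2 of Theorem 1. The resulting formula involves only observables, and it determines $F$. ■

*Corollary 1.* Fix $c\in T$ and put $\pi(p)=(p-c)\bar s_n(p)$ on $P$. Then $|\pi''|\le b:=3/\kappa_0$ and $\pi'(p_n)=\bar s_n'(p_n)(\hat c_n-c)$.

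The boundary signs of $\pi'$ imply that $p_n+\pi'(p_n)/b\in P$. Thus $\max_P\pi-\pi(p_n)\ge\pi'(p_n)^2/(2b)$. They also imply that $\pi'$ vanishes at a maximizer, so $v_n(c)\ge\max_P\pi-bh^2/2$. Together,
$$
\kappa_0^2(c-\hat c_n)^2\le2b\,g_n(c)+b^2h^2.\tag{10}
$$
Theorem 1 gives $\limsup_N\langle g_n(c_n)\rangle_N\le X/\kappa_0$, which proves the first claim. For two rationalizations, $d_W(F,F')\le\limsup_N\langle|c_n-c_n'|\rangle_N$, which proves the second.

Finally, (10) gives $\operatorname{diam}C_n(\delta)\le C\sqrt{\delta+h^2}$. The data therefore separate types in both stated cases, and Theorem 3 applies. ■

*Corollary 2.* Fix $\zeta>0$. Each $g_k$ is convex, so $C_k(\eta)$ is an interval. If its length is at least $2\zeta$, it contains $[j\zeta,(j+1)\zeta]$ for some integer $j$. In that case,
$$
\big|v_k((j+1)\zeta)-v_k(j\zeta)-\zeta\bar s_k(b_k)\big|\le\eta .
$$
For $k\in(n,(1+\eta)n]$, we have $|v_k-v_n|\le\eta$. Hence $\bar s_k(b_k)$ is within $3\eta/\zeta$ of one of at most $1/\zeta$ chord slopes of $v_n$.

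For small $\eta$, we have $3\eta/\zeta\le\sqrt\eta$. Since bids do not bunch, the upper density of the dates with $\operatorname{diam}C_k(\eta)\ge2\zeta$ tends to zero with $\eta$. By (3), and because $\zeta$ is arbitrary, the data separate types. ■

### A.6 Proof of Theorem 4

**Part 1.** At date $n$, choose a dyadic $\eta\in(n^{-\gamma}/2,n^{-\gamma}]$. There are at most $3n^\gamma$ cells of side $\eta$, and we may take $|A_\eta|\le Cn^\gamma$. By Azuma's inequality,
$$
\mathbb P\Big(\Big|\sum_{k\le n}(\mathbb 1_B(c_k)-F_0(B))s_k(p)\Big|>xn^{2/3}\Big)\le2e^{-x^2n^{1/3}/2}.
$$
Choose $x$ so that these bounds sum to at most $\alpha/2$ over all $n$, $B$, and $p$. Outside these events, and when (2) holds, Lemma 1 applies with $\rho=\max\{\bar R,x\}n^{-2\gamma}$. Take $K=6+6\max\{\bar R,x\}$.

**Part 2.** We have $\bar s_n\ge\kappa_0$ and $v_n\ge\kappa_0^2$. Put $z_n=s_n(p_n)/\bar s_n(p_n)$. For every cost $c$,
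$$
z_n-\frac{(p_n-c)s_n(p_n)}{v_n(c)}=\frac{z_n}{v_n(c)}\,g_n(c),\qquad\kappa_0\le\frac{z_n}{v_n(c)}\le\kappa_0^{-3}.\tag{11}
$$
Take $F\in\widehat{\mathcal F}_N$, with costs $c_n'$, and mark its quantities with primes. Put $\delta=d_W(F,F_0)$ and $\ell=\log N$. Since $\delta\le1$, we may assume that $N$ is large.

We use windows $(M,M']$ with $N^{1/3}\le M<M'\le N$ and $L=\log(M'/M)\ge\ell/4$. On these windows, $\varepsilon_n$, $\varepsilon_n'$, $\tau_n$, and $1/M$ are bounded by a common $\varepsilon$ that is polynomially small in $N$. Thus the errors $O(L\eta)$ in Lemma 2 are $O(1/\ell)$. By (3), so is $\sum g_n(c_n)/n$. All sums below run over the window.

Apply (5) with $\varphi=1$ to the true costs. The two-sided bounds in Lemma 2 and (11) give
$$
\sum\frac{z_n}n=L+F_0\Big[\log\frac{v_{M'}}{v_M}\Big]+O(1/\ell).\tag{12}
$$
Subtract (5) for the candidate. Since $\log(v_{M'}/v_M)$ is $C$-Lipschitz, (11) yields
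$$
\kappa_0\sum\frac{g_n(c_n')}n+\sigma'_{M'}+\sum_j\Delta_j'\le C\delta+\sigma_M'+C/\ell.\tag{13}
$$

*Step 1: a date with little slack.* Use the window from $\lceil N^{1/3}\rceil$ to $\lfloor N^{2/3}\rfloor$. By (13), $\sum_j\Delta_j'\le C$.

A leader at date $n_j$ has margin at least $v_{n_j}$ and sells at least $\kappa_0$ in every later period. On all blocks but the last, we therefore have $V_{n_{j+1}}\ge(1+\kappa_0\eta)V_{n_j}$. It follows that $w_{n_j}-w_{n_{j+1}}-\tfrac12\kappa_0\eta\,w_{n_j}\ge0$. Applying (4) to this function gives
$$
\Delta_j'\ge\tfrac12\kappa_0\eta\,\sigma_{n_j}'-C\varepsilon .
$$
There are at least $\ell/(16\eta)$ such blocks, and $J\varepsilon=O(1/\ell)$. Hence some $M=n_j\le N^{2/3}$ has $\sigma_M'\le C/\ell$.

*Step 2: the remaining gaps.* Apply (13) on $(M,N]$. The lower bounds in Lemma 2 give
$$
\sum g_n(c_n')/n\le C(\delta+1/\ell).
$$

*Step 3: the distance.* Fix $\varphi\in\mathcal L$. On $(M,N]$, Lemma 2 and (11) give
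$$
\sum\frac{z_n\varphi(c_n')}n\ge L\,F[\varphi]-C,\qquad\sum\frac{z_n(1-\varphi(c_n))}n\ge L\,(1-F_0[\varphi])-C.
$$
Add these inequalities and use (12):
$$
L\,(F[\varphi]-F_0[\varphi])\le C+\sum z_n|c_n'-c_n|/n .
$$
By (10), $(c_n'-c_n)^2\le C(g_n(c_n')+g_n(c_n))$. The Cauchy–Schwarz inequality and Step 2 now yield
$$
\ell\delta\le C+C\sqrt{\ell\delta+1}.
$$
Thus $\ell\delta\le C$.

**Part 3.** Let $\mu(p)=\mathbb E\,s(p,y_1)$. Hoeffding's inequality on a price grid gives $\sup_p|\bar s_N-\mu|=O(N^{-1/3})$ almost surely. By Azuma's inequality, the average of $s_n(p_n)/\mu(p_n)$ over $n\le N$ is almost surely $1+O(N^{-1/3})$. The same then holds for $z_n^*:=s_n(p_n)/\bar s_N(p_n)$.

Put $g_n^*(c)=v_N(c)-(p_n-c)\bar s_N(p_n)$. Relations (10) and (11) hold with $\bar s_N$ in place of $\bar s_n$. Applying (4) at date $N$ to $f=\varphi/v_N$ gives
$$
\frac1N\sum_{n\le N}\varphi(c_n')\big(z_n^*-\kappa_0g_n^*(c_n')\big)\ge F[\varphi]-CN^{-\gamma},
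$$
and likewise for the true costs. Taking $\varphi=1$ shows that both average gaps are $O(N^{-\gamma})$. Step 3, with ordinary averages, gives $\delta=O(N^{-\gamma/2})$ uniformly over $\widehat{\mathcal F}_N$.

**Part 4.** Put $\delta=1/(20+10\log N)$ and $\bar y_0=0.9$. Let $y_n=\bar y_{n-1}+\delta$ for $n\le N$, and $y_n=\bar y_N$ afterward. For $n\le N$, we have $\bar y_n=\bar y_{n-1}+\delta/n$. Hence $y_n\in[0.9,1]$ for all $n$.

In the first process, cost is always $0.1$ and the seller follows the leader: $p_n=(0.1+\bar y_{n-1})/2$. Use (1) and the identity
$$
\sum_{k\le n}(y_k-\bar y_n)^2=\sum_{k\le n}(1-1/k)(y_k-\bar y_{k-1})^2 .
$$
Cumulative regret equals $\sum_{k\le n}(y_k-\bar y_{k-1})^2/(4k)$, which lies in $[0,\delta^2(1+\log n)/4]$. Also, $g_n(0.1)\le\delta^2/(4n^2)$. Thus (2) holds and $\tau_n\le n^{-1/2}$.

In the second process, cost is always $0.1-\delta$ and $p_n=(0.1-\delta+y_n)/2$. This price maximizes current profit, so (2) holds again.

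The first $N$ observations are identical in the two processes. A valid region therefore contains both point masses with probability at least $1-2\alpha$. Their distance is $\delta$. ■

### A.7 Proof of Proposition 2

Type 1 prefers price 3 against historical demand when $\bar y_n>1/2$, and type 0 does when $\bar y_n>2/3$. Asymptotically, each upward run multiplies the date by $3$, and each downward run multiplies it by $11/3$. Each run therefore spends at least a fixed fraction of elapsed time in any given subinterval of $(0.4,0.8)$.

*Point identification.* By Proposition 1 and Theorem 2, $X=0$. Since $s\ge1/4$, every rationalization $(\psi,(c_n'))$ has $\langle g_n(c_n')\rangle_N\to0$.

Let $G=\{n:\bar y_n\in[0.55,0.6]\}$. For $n\in G$, the gap is bounded away from zero unless $c_n'=\mathbb 1\{p_n=3\}$. The set $G$ consists of intervals whose lengths are proportional to their dates, and these dates grow geometrically. Hence $\liminf_N\langle\mathbb 1_G\rangle_N>0$, and part 1 of Definition 2 gives $\langle\mathbb 1_G(c_n'-\psi)\rangle_N\to0$. It follows that
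$$
\psi=\lim_N\ \langle\mathbb 1_G\mathbb 1\{p_n=3\}\rangle_N\big/\langle\mathbb 1_G\rangle_N,
$$
which depends only on the data.

*The BCCE set.* Consider the empirical distribution of $(p,c,y)$ at a large date $N$. By tracking, apart from $o(N)$ dates, type 0 charges 3 when $\bar y_n\in[0.7,0.75]$, and type 1 charges 2 when $\bar y_n\in[0.42,0.47]$. Both ranges are crossed under both values of $y$. There is thus a fixed $\lambda>0$ such that, for each $y$, the points $(3,0,y)$ and $(2,1,y)$ have mass at least $\lambda$.

For each $y$, move mass $\lambda$ from $(3,0,y)$ to $(2,0,y)$, and mass $\lambda$ from $(2,1,y)$ to $(3,1,y)$. The marginals of $(p,y)$ and $(c,y)$ are unchanged, and so are the payoffs from fixed prices. Type 0 gains $\lambda\sum_y(2-3y)=\lambda/4$. Type 1 gains $\lambda\sum_y(2y-1)=\lambda/2$. By ANR, every obedience constraint now has slack at least $\lambda/4-o(1)$.

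Finally, relabel costs within each value of $y$ so that $\mathbb P(c=1\mid y)=\psi$. This moves mass at most $|\psi-\psi_0|+o(1)$ and preserves the marginal of $(p,y)$. Obedience therefore survives for all $\psi$ in a fixed neighborhood of $\psi_0$. ■

## B Additive Private Shocks

Suppose now that $u_n=m(t_n,a_n)+s_n(a_n)$. This form covers Cournot competition with private costs, entry games with private fixed costs, and all-pay contests with private effort costs. Redefine
$$
v_n(t):=\sup_a\{m(t,a)+\bar s_n(a)\},\qquad g_n(t):=v_n(t)-m(t,a_n)-\bar s_n(a_n),
$$
and compute regret with the additive payoff. Drop the requirement that $\liminf_nv_n>0$. The index becomes
$$
X^+:=\limsup_N\langle s_n(a_n)-\bar s_n(a_n)\rangle_N .
$$
The proof of Proposition 1 applies to the payoff vectors $m(t,\cdot)+s_n$, with different constants.

**Theorem 5 (Additive Shocks).** *Every rationalization satisfies $\limsup_N\langle g_n(t_n)\rangle_N\le X^+$. Under Assumption 1, $X^+=0$ almost surely if the agent tracks the leader or the market settles. If $X^+=0$ and the data separate types, then every $F\in\mathcal F^*$ satisfies $F[\varphi]=\lim_N\langle\varphi(\hat t_n)\rangle_N$ for all $\varphi\in\mathcal L$.*

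*Proof.* On each cell of side $\eta$, compare play with an action in $A_\eta$ that is $2\eta$-optimal for one of its types, as in Lemma 1. Both limits in part 1 of Definition 2 then give $\bar u_n\ge F[v_n]-C\eta-o(1)$. Hence $\liminf_n(\bar u_n-F[v_n])\ge0$.

By part 1 of Definition 2, $\sum_{k\le n}(f(t_k)-F[f])=o(n)$ uniformly over 1-Lipschitz functions $f$. On a block $(n,(1+\eta)n]$, each $v_k$ is within $\eta$ of $v_n$. Summing over geometric blocks and letting $\eta\to0$ shows that the time average of $v_n(t_n)-F[v_n]$ vanishes.

Now $s_n(a_n)-\bar s_n(a_n)=g_n(t_n)+u_n-v_n(t_n)$. By (3),
$$
\langle s_n(a_n)-\bar s_n(a_n)\rangle_N=\langle g_n(t_n)\rangle_N+\langle\bar u_n-F[v_n]\rangle_N+o(1).
$$
The second term on the right has nonnegative lower limit, which proves the first claim. Under tracking, both terms on the right vanish at the true types. If the market settles, the left side vanishes by the martingale strong law.

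Finally, if $X^+=0$ and the data separate types, the argument for Theorem 3 gives $\langle|t_n-\hat t_n|\rangle_N\to0$. The formula follows because $\langle\varphi(t_n)\rangle_N\to F[\varphi]$. ■
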